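\documentclass[12pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\lneg}[1]{\overline{#1}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Sym}{Sym}

\title{Symmetric effective simulations of resolution
  by regular resolution cannot be strict}
\author{Claude}
\date{Autonomous unpublished manuscript}

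\begin{document}

\maketitle

\begin{abstract}
  Buss and Yolcu showed that a formula with a resolution refutation of
  size~$s$ can be translated, given~$s$, into a formula with a regular
  refutation of polynomially related size. They asked whether the simulation
  can be made strict, meaning that the translation is not given~$s$.
  A negative answer for all polynomial-time translations would imply
  $\mathsf{P} \neq \mathsf{NP}$. We prove the negative answer unconditionally
  for translations computed by polynomial-size symmetric circuits.
  This class contains their translation and those that generate their clauses
  in fixed-point logic with counting. It places no restriction on what the new
  variables mean. We also show that their number of variables is nearly optimal
  in this class: for every $\varepsilon > 0$, a symmetric effective simulation
  of resolution by regular resolution needs $s^{1-\varepsilon}$ variables on
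  some 3-CNF formulas of size at most~$s^{\varepsilon}$.
\end{abstract}

\noindent
{\small Keywords: \emph{regular resolution, effective simulation,
    symmetric circuits, size--height tradeoffs, proof complexity}}

\section{Introduction}
\label{sec:introduction}

A lower bound on proof size concerns one encoding of a problem, and it may
disappear when the formula is rewritten. Effective simulations compare proof
systems with such rewriting allowed.

\begin{definition}[\cite{PS10,BY24}]\label{def:effective}
  An \emph{effective simulation} of a system~$Q$ by a system~$P$ is a map~$f$
  that takes a formula~$\Gamma$ and a number~$s$, runs in time
  $\poly(|\Gamma| + s)$, and has two properties.
  \begin{itemize}[itemsep=0pt]
  \item The formulas $\Gamma$ and $f(\Gamma, s)$ are equisatisfiable.
  \item If $\Gamma$ has a $Q$-refutation of size at most~$s$, then
    $f(\Gamma, s)$ has a $P$-refutation of size $\poly(|\Gamma| + s)$.
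  \end{itemize}
  The simulation is \emph{strict} if $f$ does not depend on~$s$.%
  \footnote{In~\cite{BY24}, a strict simulation must also give $P$-refutations
    of size $\poly(s)$. Our lower bound covers both versions.}
\end{definition}

Regular resolution is exponentially weaker than resolution~\cite{AJPU07}, yet
Buss and Yolcu~\cite{BY24} gave an effective simulation of resolution by regular
resolution. To handle refutations of height $h \leq s$, they extend each of the
$n$ variables of~$\Gamma$ to a chain of $h$ equivalent copies. They asked
whether some other translation gives a strict simulation.

If $\mathsf{P} = \mathsf{NP}$, the answer is yes, because $f$ can
decide~$\Gamma$ and output a trivial formula. Short of separating these classes,
an unconditional lower bound must therefore restrict~$f$. We restrict only the
way $f$ is computed: by a polynomial-size circuit, with arbitrary counting
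gates, that treats all variables of~$\Gamma$ alike. This is the symmetric
circuit model of Anderson and Dawar~\cite{AD17}. Such a translation may
discard~$\Gamma$ and output a formula in entirely new variables. These variables
need not be defined from the old ones, and the correctness of the translation
need not be provable in any particular system.

We prove that no symmetric effective simulation of resolution by regular
resolution is strict (Corollary~\ref{cor:strict}). Even when $s$ is supplied,
such a simulation needs $s^{1-\varepsilon}$ variables on formulas for which
Buss and Yolcu use at most $s^{1+\varepsilon}$ (Corollary~\ref{cor:variables}).
Nor can regular resolution be weakened to tree-like resolution, as long as the
translation is symmetric (Corollary~\ref{cor:tree}). The question for
unrestricted translations remains open.

The height of a regular refutation is at most the number of variables, so the
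closest earlier results are the \emph{supercritical} tradeoffs, in which short
refutations need larger height than that:
\begin{itemize}[itemsep=0pt]
\item Fleming, Pitassi, and Robere~\cite{FPR22} and Buss and Thapen~\cite{BT26}
  force the height far above the number of variables, but not above the size of
  the formula.
\item De Rezende, Fleming, Janett, Nordstr\"om, and Pang~\cite{RFJNP24} force it
  above the size of the formula, for refutations of size close to the minimum.
\item G\"o\"os, Maystre, Risse, and Sokolov~\cite{GMRS24} give 3-CNF formulas
  with refutations of quasipolynomial size, for which polynomial height requires
  exponential size.
\end{itemize}
The last result already implies that chains of polynomially many copies do not
give a strict simulation, since the copies can be identified again afterwards.
These tradeoffs concern a fixed encoding, however, and a general translation
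cannot be undone in this way. Theorem~\ref{thm:main} is a tradeoff that holds
for every symmetric re-encoding of a given polynomial size. Its formulas also
have refutations of polynomial size~$s$, with the exponential blowup occurring
already at height~$s^{1-\varepsilon}$.

The idea is to pair the hard formula~$\Gamma$ with a satisfiable
formula~$\Gamma_0$ that symmetric circuits cannot tell apart from it.
A satisfying assignment of $f(\Gamma_0)$ then gives a local meaning to every
variable of~$f(\Gamma)$, whatever $f$ is. Such pairs are known to give lower
bounds on width and degree~\cite{GGPP19}. Here we need a bound on size, for a
formula whose number of variables is far larger than any width bound available.
We obtain it by a random substitution in the permutations that relate $\Gamma$
to~$\Gamma_0$. The sources of the individual techniques are given where they are
used.

\section{Preliminaries}
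\label{sec:preliminaries}

We write $[n] = \{1, \dots, n\}$. Clauses are sets of literals, formulas are
sets of clauses, and $\bot$ is the empty clause. The number of symbols
in~$\Gamma$ is~$|\Gamma|$. Resolution infers $A \lor B$ from $A \lor y$ and
$B \lor \lneg{y}$. The \emph{size} of a refutation counts its clauses, and its
\emph{height} counts the inferences on a longest path. It is \emph{regular} if
the inferences on each path resolve on distinct variables, and \emph{tree-like}
if its graph is a tree (in which clauses may repeat).

\begin{definition}\label{def:translation}
  A \emph{translation} $f$ on the variables $x_1, \dots, x_n$ consists of a
  set~$V$ of output variables, a set of \emph{slots}, and a circuit.
  The circuit has one input gate for each clause of at most three literals over
  $x_1, \dots, x_n$. Every other gate has a set of children, possibly empty, and
  is labeled by a Boolean function of the number of its true children.
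  There is a designated gate $g_\kappa$ for each slot~$\kappa$, and a designated
  gate $g_{\kappa,p}$ for each slot~$\kappa$ and literal~$p$ over~$V$.

  For a 3-CNF formula~$\Gamma$ whose variables are $x_1, \dots, x_n$, let
  $g[\Gamma]$ be the value of the gate~$g$ when the true inputs are the clauses
  of~$\Gamma$. Define
  \[
    f(\Gamma) = \bigl\{\, \{p : g_{\kappa,p}[\Gamma] = 1\} \;:\;
    \kappa \text{ is a slot with } g_\kappa[\Gamma] = 1 \,\bigr\}.
  \]
  We require that $f(\Gamma)$ be satisfiable whenever $\Gamma$ is.
  The \emph{size} of~$f$ is its total number of gates, slots, and output
  variables.

  The translation is \emph{symmetric} if the group $\Sym_n$ acts on the gates,
  the slots, and~$V$ as follows. Each $\pi \in \Sym_n$ acts on the input gates
  by renaming variables, preserves labels and the child relation, and satisfies
  $\pi g_\kappa = g_{\pi\kappa}$ and $\pi g_{\kappa,p} = g_{\pi\kappa,\pi p}$.
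\end{definition}

An effective simulation~$f$ is \emph{symmetric} if, for all $n$ and~$s$, the map
$f(\cdot, s)$ on 3-CNF formulas with variables $x_1, \dots, x_n$ is given by a
symmetric translation of size $\poly(n + s)$, up to the names of the output
variables.

\begin{remark}\label{rem:examples}
  The simulation of~\cite{BY24} is symmetric: $\pi$ sends the $j$th copy of~$x$
  to the $j$th copy of~$\pi x$. So is the addition of extension variables for
  all conjunctions of bounded width~\cite{AB04}. More generally, suppose the
  output variables and slots are indexed by bounded-length tuples of input
  variables and polynomially bounded numbers. If $g_\kappa$ and $g_{\kappa,p}$
  are defined in fixed-point logic with counting, then unfolding the definitions
  gives a symmetric translation of polynomial size~\cite{AD17}. This logic can
  perform unit propagation and bounded-width resolution~\cite{GGPP19}, and it
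  can solve linear programs~\cite{ADH15}. It cannot solve linear equations
  over~$\FF_2$~\cite{ABD09}, and our formulas exploit this weakness.
\end{remark}

We use one fact about permutation groups.

\begin{proposition}[{\cite[Theorem~5.2B]{DM96}}]\label{prop:support}
  Let $n$ be sufficiently large and $1 \leq r \leq n/4$. If $G \leq \Sym_n$ has
  index less than $\binom{n}{r}$, then there is a set of fewer than $r$ points
  such that $G$ contains every even permutation that fixes this set pointwise.
\end{proposition}

A \emph{system} $\cE$ is a list of linear equations over~$\FF_2$.
It has \emph{arity}~$a$ if each equation has at least one and at most $a$
variables. A \emph{Gaussian derivation}~\cite{BI10} is a sequence of equations,
each belonging to~$\cE$ or equal to the sum of two earlier ones.
It is a \emph{refutation} if it ends with $0 = 1$. Size and height are defined
as for resolution, and the \emph{width} is the largest number of variables in a
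line.

In the \emph{query game} on~$\cE$, a player keeps a partial assignment in
memory. At each step she either forgets some values or queries an unassigned
variable, whose value an adversary chooses. She wins when her memory
\emph{violates} an equation of~$\cE$, that is, assigns all its variables and
makes it false. The following fact is standard.

\begin{proposition}\label{prop:game}
  Suppose $\cE$ has arity at most~$W$ and the player can force a win with at
  most $r$ queries and at most $W$ values in memory. Then $\cE$ has a Gaussian
  refutation of width at most~$W$ and height at most~$r$.
\end{proposition}
\begin{proof}
  Let $\cE_i$ consist of the equations derivable in width at most~$W$ and height
  at most~$i$. Suppose that the memory~$\rho$ violates nothing in~$\cE_{i+1}$
  and that $x$ is queried. If each answer violated an equation of~$\cE_i$, both
  equations would contain~$x$. Their sum would then belong to~$\cE_{i+1}$ and be
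  violated by~$\rho$. Hence some answer violates nothing in~$\cE_i$.
  It follows that the adversary survives $r$ queries unless $\cE_r$ contains
  $0 = 1$.
\end{proof}

\section{Main result}
\label{sec:main}

\begin{theorem}\label{thm:main}
  For all integers $\ell, c \geq 1$ there is a $\delta > 0$ such that, for
  infinitely many~$n$, some 3-CNF formula~$\Gamma$ with $n$ variables and $O(n)$
  clauses has the following properties.
  \begin{enumerate}[label=\textup{(\roman*)}]
  \item It has a resolution refutation of size at most $n^{\ell+1}$.
  \item For every symmetric translation~$f$ of size at most~$n^c$, every
    resolution refutation of~$f(\Gamma)$ of height at most~$n^\ell$ has size at
    least $2^{\delta n^{1/6}}$.
  \item For every such~$f$, every tree-like refutation of~$f(\Gamma)$ has size
    at least $2^{\delta n^{1/12}}$.
  \end{enumerate}
\end{theorem}

The exponents $\ell$ and $c$ are independent, so the translation may be much
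larger than the refutation in~(i). The theorem follows from two propositions.
The first turns refutations of an unknown translated formula into Gaussian
refutations of a system that we choose. The second supplies the system.

\begin{proposition}\label{prop:lifting}
  For all integers $a, c \geq 1$ there is a constant~$C$ such that the following
  holds. For every system~$\cE$ of arity~$a$ with a sufficiently large
  number~$m$ of equations, there is a 3-CNF formula~$\Gamma$ with
  $n = \Theta(m)$ variables and $O(m)$ clauses such that:
  \begin{enumerate}[label=\textup{(\roman*)}]
  \item If $\cE$ has a Gaussian refutation of size~$s$ and width~$O(1)$, then
    $\Gamma$ has a resolution refutation of size~$O(s)$.
  \item Let $f$ be a symmetric translation of size at most~$n^c$, and let $\Pi$
    be a resolution refutation of~$f(\Gamma)$ of size~$s$ and height~$h$.
    Put $t = \log_2 (2s)$. Then $\cE$ has a Gaussian refutation of width at
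    most~$Ct$ and height at most $Ct(h+1)$.
  \item If this $\Pi$ is tree-like, then $\cE$ also has a Gaussian refutation
    whose width and height are at most~$Ct^2$.
  \end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:system}
  Fix an integer $k \geq 2$. For every sufficiently large integer~$L$ there is a
  system of arity~$O(1)$ with $\Theta(L^6)$ equations that has a Gaussian
  refutation of width~$O(1)$ and size $O(L^{k+2})$, but none of width at
  most~$L/15$ and height at most~$L^{k-1}$. The implied constants depend only
  on~$k$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Take $k = 6\ell + 3$ in Proposition~\ref{prop:system}, and apply
  Proposition~\ref{prop:lifting} to the resulting system. Then
  $n = \Theta(L^6)$, and $\Gamma$ has a refutation of size $O(L^{6\ell+5})$.
  This gives~(i) for large~$L$. If a refutation as in~(ii) had $Ct \leq L/15$,
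  we would get a Gaussian refutation of width at most~$L/15$ and height
  $O(L^{6\ell+1})$, which is less than~$L^{k-1}$. Hence $t = \Omega(L)$.
  In the same way, a tree-like refutation has $Ct^2 > L/15$.
\end{proof}

\subsection{Lifting through a symmetric translation}
\label{sec:lifting}

We prove Proposition~\ref{prop:lifting}. Let $X$ be the set of variables
occurring in~$\cE$, and put $M = 4c + 1$.

\paragraph{The formula.}
We split each variable into additive shares, as in private
circuits~\cite{ISW03}, and encode the result in the manner of Cai, F\"urer, and
Immerman~\cite{CFI92,ABD09}. There are three kinds of $\FF_2$-valued unknowns,
all called \emph{wires}. Each $x \in X$ has \emph{shares} $x^1, \dots, x^M$.
Each equation~$e$ has a \emph{link} $r_{e,\{i,j\}}$ for every two distinct
$i, j \in [M]$. If $e$ is $\sum_{x \in e} x = b_e$, then for $i \in [M]$ the
\emph{row} $(e,i)$ is the equation
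\[
  \sum_{x \in e} x^i + \sum_{j \neq i} r_{e,\{i,j\}} = b_{e,i},
  \qquad \text{where } b_{e,1} = b_e \text{ and } b_{e,i} = 0 \text{ for } i > 1.
\]
The rows of~$e$ sum to $\sum_{x \in e} \sum_i x^i = b_e$. Finally, a row with
summands $w_1, \dots, w_q$ has its own \emph{partial sums} $y_1, \dots, y_q$.
It is expressed by the \emph{wire equations}
\[
  y_1 = w_1, \qquad y_j = y_{j-1} + w_j \quad (1 < j \leq q), \qquad
  y_q = b_{e,i}.
\]
A partial sum \emph{touches} its row, and a link touches both rows in which it
occurs. Shares touch no row.

For each wire~$w$, the formula~$\Gamma$ has four variables $[w{=}0]$, $[w{=}1]$,
$[w{=}0]'$, $[w{=}1]'$ and the two \emph{value clauses} $[w{=}0] \lor [w{=}1]$
and $[w{=}0]' \lor [w{=}1]'$. For each wire equation and each assignment
$(b_w)$ to its wires that violates it, $\Gamma$ has the clause
$\bigvee_w \lneg{[w{=}b_w]}$. This is a 3-CNF formula with $n = \Theta(m)$
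variables and $O(m)$ clauses. Let $\Gamma_0$ be defined in the same way, with
every $b_e$ replaced by~$0$. The all-zero assignment to the wires shows that
$\Gamma_0$ is satisfiable.

\begin{proof}[Proof of Proposition~\ref{prop:lifting}(i)]
  For a line~$e$ of the Gaussian refutation, let $F_e$ consist of the clauses
  $\bigvee_w \lneg{[w{=}b_w]}$ that exclude the assignments violating
  $\sum_{x \in e} \sum_i x^i = b_e$. If $e \in \cE$, then $F_e$ follows
  logically from the clauses of~$\Gamma$ on the wires of~$e$. Likewise,
  $F_{e+e'}$ follows from $F_e$, $F_{e'}$, and the value clauses of their
  shares. Each implication involves $O(1)$ variables. By the implicational
  completeness of resolution, $O(1)$ steps per line suffice to derive a
  subclause of every clause in~$F_e$. For the last line, $F_e = \{\bot\}$.
\end{proof}

\paragraph{Comparing the two computations.}
Fix a symmetric translation~$f$ of size at most~$n^c$. The \emph{flip} of a
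wire~$w$ exchanges $[w{=}0]$ with $[w{=}1]$ and $[w{=}0]'$ with $[w{=}1]'$.
The primed variables are there only to make this permutation even.
For a gate, slot, or output literal~$o$, let $\supp(o)$ be the set of wires
whose flips move~$o$.

The stabilizer of~$o$ in~$\Sym_n$ has index at most $n^c < \binom{n}{c+1}$, and
different flips move disjoint sets of variables. Proposition~\ref{prop:support}
therefore gives $\lvert\supp(o)\rvert \leq c$. Since flips commute, $\supp$ is
constant on each orbit of the group they generate.

A \emph{configuration}~$v$ is an assignment to the wires in which the partial
sums are computed correctly from the shares and links. It may violate rows.
Let $\pi_v$ be the product of the flips of the wires~$w$ with $v(w) = 1$.
Then $\pi_v$ is its own inverse, and $\pi_v o$ depends only on the values of~$v$
on~$\supp(o)$. The next lemma adapts the usual argument relating symmetric
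circuits to bijection games~\cite{AD17,DW20}.

\begin{lemma}\label{lem:gates}
  If a configuration~$v$ violates no row touched by $\supp(g)$, then
  $g[\Gamma] = (\pi_v g)[\Gamma_0]$.
\end{lemma}
\begin{proof}
  We use induction on the circuit. The permutation~$\pi_v$ takes the clauses of
  a wire equation $\lambda = b$ to those of $\lambda = b + \lambda(v)$.
  Thus $\pi_v \Gamma$ and $\Gamma_0$ differ only in unit clauses on the last
  partial sums of violated rows. The input gate of such a clause has that
  partial sum in its support. This proves the lemma for input gates.

  Let $g$ be any other gate. Let $O$ be an orbit of gates under the group
  generated by the flips, and let $S$ be the common support of its members.
  We modify~$v$ as follows. Each violated row $(e,i)$ touched by~$S$ is
  untouched by~$\supp(g)$. As $M > 4c$, some row $(e,j)$ is touched by neither
  $S$ nor~$\supp(g)$. Change the value of $r_{e,\{i,j\}}$ and recompute the
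  partial sums of these two rows. This repairs $(e,i)$, affects no third row,
  and changes no wire in~$\supp(g)$.

  After all such repairs, we have a configuration~$v'$ that violates no row
  touched by~$S$ and satisfies $\pi_{v'} g = \pi_v g$. So $\pi_{v'}$ maps the
  children of~$g$ in~$O$ bijectively to the children of~$\pi_v g$ in~$O$.
  By induction, the value of each such child on~$\Gamma$ equals the value of its
  image on~$\Gamma_0$. Summing over~$O$, we see that $g$ has as many true
  children on~$\Gamma$ as $\pi_v g$ has on~$\Gamma_0$. The two gates have the
  same label, so their values agree.
\end{proof}

\paragraph{A random substitution.}
Independently for each $x \in X$, choose $\omega_x = (i_x, \mu_x)$ uniformly,
where $i_x \in [M]$ and $\mu_x \in \FF_2^M$ has coordinate sum~$0$.
For $u \in \FF_2^X$, let $v(\omega, u)$ be the configuration with
\[
  x^i =
  \begin{cases}
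    \mu_{x,i} + u(x) & \text{if } i = i_x \\
    \mu_{x,i} & \text{otherwise,}
  \end{cases}
  \qquad\quad
  r_{e,\{1,i\}} = \sum_{x \in e} x^i \quad (i > 1),
\]
and all other links zero. It satisfies every row $(e,i)$ with $i > 1$, and it
satisfies $(e,1)$ exactly when $u$ satisfies~$e$.

Call $u$ \emph{good for}~$o$ if it satisfies every equation that has a row
touched by~$\supp(o)$. In that case $v(\omega, u)$ violates no row touched
by~$\supp(o)$. Let $B(o) \subseteq X$ consist of the variables of those
equations and the variables with a share in~$\supp(o)$. Then $|B(o)| \leq \beta$,
where $\beta = ac$. Both $\pi_{v(\omega,u)} o$ and goodness for~$o$ depend only
on the coordinates of $\omega$ and~$u$ in~$B(o)$.

Fix an assignment~$\alpha$ to~$V$ that satisfies~$f(\Gamma_0)$. Its existence is
our only use of the correctness of~$f$. For a literal~$p$ and a clause~$D$
over~$V$, define
\[
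  J_p(\omega, u) =
  \begin{cases}
    \alpha(\pi_{v(\omega,u)}\, p) & \text{if $u$ is good for $p$} \\
    0 & \text{otherwise,}
  \end{cases}
  \qquad\quad
  J_D = \bigvee_{p \in D} J_p .
\]
The functions $J_p$ and $J_{\lneg{p}}$ depend only on the coordinates in~$B(p)$,
and they are never both~$1$. We know nothing about~$\alpha$, but the sharing
guarantees the following property.

\begin{lemma}\label{lem:fixing}
  Let $I \subseteq X$ and $J_p(\omega, u) = 1$. There is an $\omega'$ agreeing
  with~$\omega$ on~$I$ such that $J_p(\omega', u') = 1$ for every~$u'$ that
  agrees with~$u$ on~$I$ and is good for~$p$.
\end{lemma}
\begin{proof}
  Since $M > 2c$, there is an index~$j$ such that $\supp(p)$ contains no
  share~$x^j$ and touches no row~$(e,j)$. For each $x \notin I$, set
  $i'_x = j$ and choose $\mu'_x$ so that the shares of~$x$ under~$u$ keep their
  values. These shares sum to~$u(x)$, so $\mu'_x$ has coordinate sum~$0$.
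  We have $v(\omega', u) = v(\omega, u)$.

  Now replace $u$ by~$u'$. The only shares that change have index~$j$.
  If $e$ has a row touched by~$\supp(p)$, then both $u$ and~$u'$ satisfy~$e$, so
  an even number of its variables change. Consequently no link of~$e$ changes,
  and its partial sums change only in the row~$(e,j)$. Thus every wire
  in~$\supp(p)$ keeps its value.
\end{proof}

For fixed~$\omega$, a partial assignment to~$X$ \emph{forces} $J_D = b$ if
$J_D(\omega, u) = b$ for all its total extensions~$u$. A decision tree
querying~$u$ \emph{decides}~$D$ if the assignment at each leaf either violates
an equation of~$\cE$ or forces a value of~$J_D$. Lemma~\ref{lem:fixing} lets us
run the induction of the Segerlind--Buss--Impagliazzo switching
lemma~\cite{SBI04}.

\begin{lemma}\label{lem:switching}
  There is a constant $C'$, depending only on $a$ and~$c$, such that for every
  clause~$D$ and every $t \geq 1$, with probability at least $1 - 2^{-t}$
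  over~$\omega$, some tree of depth at most~$C't$ decides~$D$.
\end{lemma}
\begin{proof}
  Put $\theta = (M 2^M)^{-\beta}$, $C_0 = 0$, and
  $C_i = \beta/\theta + (1 + \beta/\theta)\, C_{i-1}$. We prove a conditional
  statement by induction on~$i$. Suppose that $\omega$ and~$u$ are fixed on a
  set~$I$, and that $|B(p) \setminus I| \leq i$ for all $p \in D$. Then, with
  probability at least $1 - 2^{-t}$ over the rest of~$\omega$, some tree of
  depth at most~$C_i t$ decides~$D$, where the fixed values of~$u$ count as part
  of every leaf. The lemma is the case $I = \emptyset$ and $i = \beta$.

  Discard each~$p$ for which the fixed values make $J_p$ identically zero as a
  function of the remaining coordinates of $\omega$ and~$u$. If no literal
  remains, or if a remaining literal has $B(p) \subseteq I$, then $J_D$ is
  constant. This covers $i = 0$. Otherwise, choose a maximal set~$D'$ of
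  remaining literals whose sets $B(p) \setminus I$ are pairwise disjoint.
  \begin{description}
  \item[Case 1:] $|D'| \geq t/\theta$.
    By Lemma~\ref{lem:fixing}, for each $p \in D'$ some value of~$\omega$ on
    $B(p) \setminus I$ makes $J_p = 1$ for all~$u$ that extend the fixed values
    and are good for~$p$. These values occur independently, each with
    probability at least~$\theta$. The probability that none occurs is at most
    $(1-\theta)^{t/\theta} \leq 2^{-t}$. If the one for~$p$ occurs, querying
    $B(p) \setminus I$ decides~$D$.
  \item[Case 2:] $|D'| < t/\theta$.
    Let $I' = I \cup \bigcup_{p \in D'} B(p)$, so that
    $|I' \setminus I| \leq \beta t/\theta$. By maximality, every remaining
    literal has $|B(p) \setminus I'| \leq i - 1$. Condition on any value
    of~$\omega$ on $I' \setminus I$. For each value of~$u$ on $I' \setminus I$,
    apply the induction hypothesis with $t + \beta t/\theta$ in place of~$t$.
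    By a union bound, all the resulting trees exist with probability at least
    $1 - 2^{-t}$. Querying $I' \setminus I$ and then following the appropriate
    tree decides~$D$ in depth at most~$C_i t$. \qedhere
  \end{description}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lifting}(ii) and (iii)]
  Let $K = \max(\beta, \lceil C't \rceil)$. Since $s 2^{-t} < 1$, we can
  fix~$\omega$ so that every clause of~$\Pi$ is decided by a tree of depth at
  most~$K$. We give strategies for the query game on~$\cE$. In describing them,
  we assume at each point that the player has not yet won.

  First suppose that her memory forces $J_D = 0$ for a clause
  $D \in f(\Gamma)$, produced by a slot~$\kappa$. We show that she wins within
  $2K$ more queries. She queries~$B(\kappa)$. All total extensions~$u$ of her
  memory are now good for~$\kappa$ and give the same slot
  $\kappa' = \pi_{v(\omega,u)} \kappa$. As
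  $\supp(g_\kappa) \subseteq \supp(\kappa)$, Lemma~\ref{lem:gates} gives
  $g_{\kappa'}[\Gamma_0] = 1$. Since $\alpha$ satisfies~$f(\Gamma_0)$, some
  literal~$p'$ has $g_{\kappa',p'}[\Gamma_0] = 1$ and $\alpha(p') = 1$.
  She queries~$B(p')$.

  Suppose she has still not won. Take a total extension~$u$ of her memory and
  put $p = \pi_{v(\omega,u)}\, p'$. Then $\supp(p) = \supp(p')$, so $u$ is good
  for both $\kappa$ and~$p$. As
  $\supp(g_{\kappa,p}) \subseteq \supp(\kappa) \cup \supp(p)$,
  Lemma~\ref{lem:gates} gives
  $g_{\kappa,p}[\Gamma] = g_{\kappa',p'}[\Gamma_0] = 1$. Hence $p \in D$ and
  $J_p(\omega, u) = \alpha(p') = 1$, a contradiction.

  For~(ii), the player walks from~$\bot$ to an initial clause. At a clause~$D$
  she holds at most $K$ values that force $J_D = 0$; at~$\bot$ the empty memory
  does so. Suppose $D$ is inferred from $A \lor y$ and $A' \lor \lneg{y}$.
  She queries~$B(y)$, which determines $J_y$ and~$J_{\lneg{y}}$. One of them
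  is~$0$, so her memory forces $J_{D'} = 0$ for a premise~$D'$. She follows the
  tree for~$D'$, querying the values she lacks. The leaf she reaches forces a
  value of~$J_{D'}$, necessarily~$0$, and she forgets everything outside that
  leaf. In total she makes at most $2K(h+1)$ queries and holds at most $3K$
  values. Proposition~\ref{prop:game} gives~(ii).

  For~(iii), she never forgets. She maintains a \emph{region} of~$\Pi$: the
  subtree of a clause whose~$J$ is forced to~$0$, minus the subtrees of some
  clauses whose~$J$ is forced to~$1$. Initially the region is all of~$\Pi$.
  If it has at least two nodes, then one of its nodes has between a quarter and
  three quarters of the region in its subtree. She decides that clause.
  She keeps the part of the region in its subtree if the value is~$0$, and the
  rest of the region otherwise. After $O(t)$ rounds, a single clause~$D$
  remains. If $D$ were inferred on~$y$, both premises would have $J$ forced
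  to~$1$, which would force $J_y = J_{\lneg{y}} = 1$. So $D$ is initial, and she
  wins after $O(Kt)$ queries in total. Proposition~\ref{prop:game} gives~(iii).
\end{proof}

\subsection{A small system whose narrow refutations are high}
\label{sec:system}

We prove Proposition~\ref{prop:system}. The notation is independent of
Section~\ref{sec:lifting}. Sums of sets denote symmetric differences.

The lifting needs a linear system whose height bound persists far above the
minimum width. The formulas of~\cite{GMRS24} are not linear, and the bound
of~\cite{RFJNP24} reaches only about twice the minimum width, so we give a
construction. Our system describes the increments of a $k$-digit counter.
As in hardness condensation~\cite{Raz16,BN23}, each value of the counter is
represented by sums of variables from a small pool. As in graph
compression~\cite{GLNS23,RFJNP24}, each equation serves many values.
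Counters implicit in parity systems also appear in~\cite{WL26}.

Let $R = \{0, \dots, L^2 - 1\}$.

\begin{lemma}\label{lem:expander}
  If $L > 2^{D+6}$, there are permutations $\xi_{j,b}$ of~$R$, for $j \in [D]$
  and $b \in R$, such that every $Z \subseteq R^2$ with $|Z| \leq L$ satisfies
  \[
    \sum_{j \in [D]} \bigl|\{\xi_{j,b}(y) : (b,y) \in Z\}\bigr|
    \geq (D - 5)|Z|.
  \]
\end{lemma}
\begin{proof}
  Choose the permutations independently and uniformly. For a set~$Z$ of
  size~$z$, reveal the $Dz$ values one at a time. Given the past, each repeats
  an earlier value with the same~$j$ with probability at most
  $L/(L^2 - L) \leq 2/L$. The probability of at least $5z$ repeats is therefore
  at most $2^{Dz}(2/L)^{5z}$. There are at most $L^{4z}$ sets of size~$z$, and
  $\sum_{z \geq 1} (2^{D+5}/L)^z < 1$.
\end{proof}

\paragraph{The counter.}
Let $T = L^k - 1$. A \emph{time} is a number $t \in \{0, \dots, T\}$, with
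base-$L$ digits $t_1, \dots, t_k$, least significant first. A \emph{type} is a
pair $\sigma = (i,b)$ with $i \in [k]$ and $0 \leq b < L - 1$. The time~$t$ has
this type if $t_1 = \dots = t_{i-1} = L - 1$ and $t_i = b$. Each $t < T$ has
exactly one type, and $T$ has none.

We hash times by a cascade of expanders, in the spirit of Siegel~\cite{Sie04}.
Apply Lemma~\ref{lem:expander} with $D = 20k$. For $\bj \in [D]^k$, put
\[
  H_\bj(t) = \xi_{j_1,t_1} \circ \dots \circ \xi_{j_k,t_k}(0).
\]
The set of \emph{states} is
$Q = [k] \times [D]^k \times \{0, \dots, L-1\} \times R$.
A time~$t$ is encoded by the set of $d = kD^k$ states
\[
  \phi(t) = \{(i, \bj, t_i, H_\bj(t)) : i \in [k],\ \bj \in [D]^k\}.
\]
For a set~$Z$ of times, let $\phi(Z) = \sum_{t \in Z} \phi(t)$.

For $\sigma = (i,b)$, let $Q_\sigma$ consist of the states $(i', \bj, b', y)$
whose digit is compatible with~$\sigma$: we require $b' = L - 1$ if $i' < i$,
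and $b' = b$ if $i' = i$. Define an injection $\tau_\sigma \colon Q_\sigma \to Q$
that keeps $i'$ and~$\bj$. It replaces $b'$ by~$0$ if $i' < i$, replaces it by
$b + 1$ if $i' = i$, and keeps it otherwise. To~$y$ it applies the permutation
\[
  \bigl(\xi_{j_1,0} \circ \dots \circ \xi_{j_{i-1},0} \circ \xi_{j_i,b+1}\bigr)
  \circ
  \bigl(\xi_{j_1,L-1} \circ \dots \circ \xi_{j_{i-1},L-1}
  \circ \xi_{j_i,b}\bigr)^{-1}.
\]
If $t$ has type~$\sigma$, then $\phi(t) \subseteq Q_\sigma$ and
$\tau_\sigma(\phi(t)) = \phi(t+1)$.

\begin{lemma}\label{lem:counter}
  Let $Z$ be a set of at most $L$ times, and let $Z^\sigma$ be the set of its
  members of type~$\sigma$. Then
  \begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
  \item $|\phi(Z)| \geq |Z|$, and
  \item $|Y + \phi(Z^\sigma)| \leq (2d+1)\,|Y + \phi(Z)|$ for every
    $Y \subseteq Q_\sigma$.
  \end{enumerate}
\end{lemma}
\begin{proof}
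  We choose $j_k, \dots, j_1$ in this order. Once $j_k, \dots, j_{i+1}$ are
  chosen, let
  \[
    Z_i = \bigl\{\bigl(t_1, \dots, t_i,\;
    \xi_{j_{i+1},t_{i+1}} \circ \dots \circ \xi_{j_k,t_k}(0)\bigr)
    : t \in Z\bigr\},
  \]
  so that $|Z_k| = |Z|$. Partition $Z_i$ by its first $i-1$ coordinates, and
  apply Lemma~\ref{lem:expander} to the last two coordinates in each class.
  By averaging, some~$j_i$ gives $|Z_{i-1}| \geq (1 - \frac{1}{4k})|Z_i|$.
  For the resulting~$\bj$, the function~$H_\bj$ takes at least $\frac34 |Z|$
  values on~$Z$. So at least half of the times in~$Z$ share their hash value
  with no other member of~$Z$. For each such~$t$, all $k$ states
  $(i, \bj, t_i, H_\bj(t))$ lie in~$\phi(Z)$. Since $k \geq 2$, this proves~(a).

  If such a~$t$ does not have type~$\sigma$, one of its $k$ states lies
  outside~$Q_\sigma$. Applying the same argument to $U = Z \setminus Z^\sigma$
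  therefore gives $|\phi(U) \setminus Q_\sigma| \geq |U|/2$. The sets $\phi(U)$
  and $Y + \phi(Z)$ agree outside~$Q_\sigma$, so $|U| \leq 2|Y + \phi(Z)|$.
  Now (b) follows from $|Y + \phi(Z^\sigma)| \leq |Y + \phi(Z)| + d|U|$.
\end{proof}

\paragraph{The equations.}
Each state will carry a vector of variables, and each increment will mix the
coordinates along an expander. The mixing prevents a narrow derivation from
skipping many increments at once.

Let $\Delta = 7(2d+1) + 5$, and let $P = [\Delta] \times R$ be the set of
\emph{positions}. A \emph{rule} is a pair $\gamma = (\sigma, p)$ of a type and a
position. There are $O(L^3)$ rules, so we can name them by distinct pairs
$(b,y) \in R^2$. Take permutations~$\xi'_{j,b}$ from Lemma~\ref{lem:expander}
with $\Delta$ in place of~$D$, and put
$N(\gamma) = \{(j, \xi'_{j,b}(y)) : j \in [\Delta]\} \subseteq P$.
Then $|N(\gamma)| = \Delta$, and every set~$G$ of at most $L$ rules satisfies
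\begin{equation}\label{eq:expansion}
  \Bigl|\bigcup_{\gamma \in G} N(\gamma)\Bigr| \geq (\Delta - 5)|G|.
\end{equation}

The variables are $x_{q,p}$ for $q \in Q$ and $p \in P$. For a rule
$\gamma = (\sigma, p)$, a state $q \in Q_\sigma$, and a time~$t$, define the
linear forms
\[
  A_{\gamma,q} = x_{\tau_\sigma(q),p} + \sum_{p' \in N(\gamma)} x_{q,p'}
  \qquad \text{and} \qquad
  z_{t,p} = \sum_{q' \in \phi(t)} x_{q',p}.
\]
Fix a position~$p_0$. The system consists of all the equations
$A_{\gamma,q} = 0$, the equations $z_{0,p} = 0$ for $p \in P$, and the equation
$z_{T,p_0} = 1$. Its arity is~$O(1)$. There are $\Theta(L)$ types and
$\Theta(L^2)$ positions. Also $|Q| = dL^3$, and $|Q_\sigma| \geq L^3$ whenever
$\sigma = (1,b)$. Thus there are $\Theta(L^6)$ equations.

If $t$ has type~$\sigma$ and $\gamma = (\sigma, p)$, then
\begin{equation}\label{eq:step}
  z_{t+1,p} = \sum_{q \in \phi(t)} A_{\gamma,q}
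  + \sum_{p' \in N(\gamma)} z_{t,p'}.
\end{equation}
So we can derive all the equations $z_{t,p} = 0$ in order of increasing~$t$,
each in $O(1)$ steps of width~$O(1)$. This gives a refutation of size
$O(T|P|) = O(L^{k+2})$.

\paragraph{The height bound.}
Consider families $Y = (Y_\gamma)$ and $Z = (Z_p)$, where
$Y_{(\sigma,p)} \subseteq Q_\sigma$ and each $Z_p$ is a set of times.
Write $|Y| = \sum_\gamma |Y_\gamma|$. The pair $(Y,Z)$ \emph{represents} the
equation $\lambda = b$ if
\[
  \lambda = \sum_\gamma \sum_{q \in Y_\gamma} A_{\gamma,q}
  + \sum_p \sum_{t \in Z_p} z_{t,p}
\]
and $b = 1$ exactly when $T \in Z_{p_0}$. Its \emph{age} is the largest time
other than~$T$ in any~$Z_p$, or $0$ if there is none. Let $|\lambda|$ be the
number of variables in~$\lambda$, and let $\lambda_p$ be the set of states~$q$
for which $x_{q,p}$ occurs in~$\lambda$. Comparing coefficients gives
\begin{equation}\label{eq:column}
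  \phi(Z_p) = \lambda_p + \sum_{\gamma \,:\, p \in N(\gamma)} Y_\gamma
  + \sum_\sigma \tau_\sigma\bigl(Y_{(\sigma,p)}\bigr).
\end{equation}
By Lemma~\ref{lem:counter}(a), it follows that
\begin{equation}\label{eq:gap}
  |Z_p| \leq L \quad \text{implies} \quad |Z_p| \leq |\lambda| + 2|Y|.
\end{equation}

Put $W = \lfloor L/15 \rfloor$. We keep representations small by local
improvements, as in the decoding of expander codes~\cite{SS96}.

\begin{lemma}\label{lem:representation}
  Let $r \leq L^{k-1}$. Every equation $\lambda = b$ derivable in width at
  most~$W$ and height at most~$r$ has a representation of age at most~$2Wr$ with
  $|Y| \leq |\lambda|$ and $|Z_p| \leq 5W$ for all~$p$.
\end{lemma}
\begin{proof}
  Each initial equation is represented by a single term, with age~$0$.
  For the induction step, add the representations of the two premises.
  The result represents $\lambda = b$, has age at most $2W(r-1)$, and satisfies
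  $|Y| \leq 2W$ and $|Z_p| \leq 10W$. By~\eqref{eq:gap}, in fact
  $|Z_p| \leq 5W$.

  A \emph{move} is specified by a rule $\gamma = (\sigma, p)$ and a position
  $p' \in N(\gamma)$. With $U = (Z_{p'})^\sigma$, it adds $\phi(U)$
  to~$Y_\gamma$, adds $U$ to~$Z_{p''}$ for every $p'' \in N(\gamma)$, and adds
  $\{t + 1 : t \in U\}$ to~$Z_p$. By~\eqref{eq:step}, a move
  preserves~$\lambda$.

  Make moves that decrease~$|Y|$ for as long as possible. There are at most $2W$
  of them, and each raises the age by at most one. The age thus stays at most
  $2Wr < T - 1$. In particular, no move adds or removes the time~$T$, so $b$ is
  preserved too. A move takes sets~$Z_p$ of size at most~$5W$ to sets of size at
  most $15W \leq L$. By~\eqref{eq:gap}, the bound $|Z_p| \leq 5W$ therefore
  holds after every move.

  It remains to bound~$|Y|$ at the end. For each position~$p$, let $m_p$ be the
  maximum and $s_p$ the sum of $|Y_\gamma|$ over the rules with
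  $p \in N(\gamma)$; both are~$0$ if there is no such rule. If $\gamma$ attains
  the maximum, the move specified by $\gamma$ and~$p$ does not
  decrease~$|Y_\gamma|$. Lemma~\ref{lem:counter}(b) then gives
  $m_p \leq (2d+1)|Y_\gamma + \phi(Z_p)|$. By~\eqref{eq:column}, every~$p$
  satisfies
  \begin{equation}\label{eq:local}
    \frac{m_p}{2d+1} \leq
    |\lambda_p| + (s_p - m_p) + \sum_\sigma |Y_{(\sigma,p)}|.
  \end{equation}
  We have $\sum_p s_p = \Delta|Y|$. Applying~\eqref{eq:expansion} to the sets
  $G_i = \{\gamma : |Y_\gamma| \geq i\}$, each of size at most~$2W$, we also get
  \[
    \sum_p m_p = \sum_{i \geq 1} \Bigl|\bigcup_{\gamma \in G_i} N(\gamma)\Bigr|
    \geq (\Delta - 5)|Y| = 7(2d+1)|Y|.
  \]
  Summing~\eqref{eq:local} over~$p$ now yields
  $7|Y| \leq |\lambda| + 5|Y| + |Y|$, that is, $|Y| \leq |\lambda|$.
\end{proof}

Suppose $0 = 1$ were derivable in width~$W$ and height~$L^{k-1}$.
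Its representation from Lemma~\ref{lem:representation} would have $|Y| = 0$, so
every~$Z_p$ would be empty by~\eqref{eq:gap}. But a representation of $0 = 1$
has $T \in Z_{p_0}$. This proves Proposition~\ref{prop:system} and completes the
proof of Theorem~\ref{thm:main}. \qed

\section{Corollaries}
\label{sec:corollaries}

\subsection{Strictness and the number of variables}

\begin{corollary}\label{cor:strict}
  No symmetric effective simulation of resolution by regular resolution is
  strict. Moreover, for every~$c$ there are 3-CNF formulas~$\Gamma$ in $n$
  variables, with resolution refutations of size~$\poly(n)$, such that regular
  refutations of~$f(\Gamma)$ have size $2^{\Omega(n^{1/6})}$ for every symmetric
  translation~$f$ of size at most~$n^c$.
\end{corollary}
\begin{proof}
  Apply Theorem~\ref{thm:main} with $\ell = c$. The formula~$f(\Gamma)$ has at
  most $n^c$ variables, so its regular refutations have height at most~$n^\ell$.
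  This gives the second statement. A strict symmetric simulation is given by
  translations of size at most~$n^c$ for a fixed~$c$ and all large~$n$, so the
  first statement follows.
\end{proof}

\begin{corollary}\label{cor:variables}
  Let $f$ be a symmetric effective simulation of resolution by regular
  resolution, and let $\varepsilon > 0$. For infinitely many~$s$ there is a
  3-CNF formula~$\Gamma$ with $|\Gamma| \leq s^\varepsilon$ and a resolution
  refutation of size at most~$s$, such that $f(\Gamma, s)$ has more than
  $s^{1-\varepsilon}$ variables.
\end{corollary}
\begin{proof}
  Choose $\ell$ with $2/(\ell+1) \leq \varepsilon$, and put $s = n^{\ell+1}$.
  Choose $c$ so that $f(\cdot, s)$ is given by a symmetric translation of size
  at most~$n^c$ for large~$n$. Let $\Gamma$ be as in Theorem~\ref{thm:main}.
  For large~$n$ we have $|\Gamma| \leq n^2 \leq s^\varepsilon$. The formula
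  $f(\Gamma, s)$ has a regular refutation of size~$\poly(n)$. By the theorem,
  its height exceeds $n^\ell \geq s^{1-\varepsilon}$, and hence so does the
  number of variables.
\end{proof}

On these formulas the translation of Buss and Yolcu uses at most
$sn \leq s^{1+\varepsilon}$ variables. The exponent of~$s$ in their number of
variables is therefore optimal among symmetric simulations.

Our formulas can be decided by Gaussian elimination, so they are not hard for
unrestricted translations. This leaves the following question.

\begin{question}
  Does a standard complexity assumption rule out every strict effective
  simulation of resolution by regular resolution?
\end{question}

\subsection{Tree-like resolution}

\begin{corollary}\label{cor:tree}
  There is no symmetric effective simulation of resolution by tree-like
  resolution, strict or otherwise.
\end{corollary}
\begin{proof}
  Suppose $f$ is one. Choose $c$ so that $f(\cdot, n^2)$ is given by a symmetric
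  translation of size at most~$n^c$ for large~$n$, and apply
  Theorem~\ref{thm:main} with $\ell = 1$. By~(i), the formula $f(\Gamma, n^2)$
  has a tree-like refutation of size~$\poly(n)$. This contradicts~(iii).
\end{proof}

\end{document}
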